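# Sharp Margins for Spatiotemporal Control under Sensing Errors and Non-vanishing Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the worst-case margin that bounded sensing errors require in control under safety, deadline and input constraints. We consider Lipschitz systems of order $k$ on a finite horizon. The position is measured to accuracy $\eta$, and the initial state is known to the same accuracy. The disturbance lies in a compact convex set $D$ and does not multiply the input. We show that every specification enforceable with full information is enforceable from the measurements up to a state error $O(\eta^{2/(2k+1)})$, with the same input set, disturbance set and deadline. For state measurements ($k=1$) this is $\eta^{2/3}$, whereas the classical estimate gives $\eta^{1/2}$. The exponent is optimal over this class when $D$ is, for instance, a ball of dimension at least two. For $k=1$ and additive disturbances, a margin linear in $\eta$ suffices for all systems if and only if $D$ is a polytope. If moreover $D$ is two-dimensional, its approximation by polygons determines the worst-case margin up to a logarithm. As a case study, we construct a filter that carries the guarantees of a fixed-time quadratic program, assumed to have a continuous solution, over to noisy measurements.

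## I. Introduction

A spatiotemporal specification asks a system to stay in a safe set and to reach a goal set by a deadline. Control barrier functions [2] and fixed-time Lyapunov functions [3] express these requirements as constraints of a quadratic program (QP). Black, Garg and Panagou [1] study such a QP under input constraints and non-vanishing disturbances, and use it to decide when a car may overtake. They account for sensing errors by identifying the sensing bound with the disturbance bound. This raises a basic question: how much margin, in the disturbance bound or in the sets, pays for a sensing error of size $\eta$?

Several sufficient conditions for safety under sensing errors are now available. They strengthen the barrier inequality [4], [6], or combine it with the error bound of an observer [5], [7]. In predictive control and reachability analysis, the correction term of an observer is treated as a disturbance acting on the estimate [8], [9]. These works certify particular designs. They do not identify the loss that every design must accept.

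The closest results come from differential games. In control with a guide, due to Krasovskii and Subbotin [10], the controller keeps the state near an internal model. In the standard analysis, the sensing error adds a term of order $\eta$ to the derivative of their squared distance, which gives a loss of order $\eta^{1/2}$. Rote [11] studies a pursuer and an evader with single-integrator dynamics, equal speeds and a bounded localization error. He shows that their distance grows like $t^{1/3}$ for a Euclidean speed bound, and can be kept bounded for a polyhedral one. Relative errors are treated in [12].

We compare feedback from noisy measurements with arbitrary full-information strategies, for the finite-horizon Lipschitz systems of Section II. To our knowledge, the following results are new.

1. For every compact convex disturbance set, the loss is $O(\eta^{2/(2k+1)})$, with a constant that does not depend on the dimension or on the shape of the set.
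2. For curved sets such as balls, a chain of integrators attains this order. The loss thus exceeds the error $O(\eta^{1/k})$ with which the state can be estimated [13].
3. For $k=1$ and additive disturbances, polytopes are the only sets whose worst-case loss is linear. This is the converse of Rote's theorem.
4. In the same setting, we find the worst-case loss of every two-dimensional set up to a logarithm. Every exponent in $[2/3,1]$ occurs.

Section II defines the sensing margin and gives the tracking estimates. Section III proves the upper and lower bounds, and Section IV returns to the QP of the overtake problem. Section V discusses the hypotheses, and Section VI concludes.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm or the induced matrix norm, and $B$ for the closed unit ball. For a compact convex set $K$, $\Pi_K$ is the projection onto $K$ and $H_K(p)=\max_{v\in K}p\cdot v$ is its support function. A point attaining this maximum is said to *maximize* $p$. In particular, $\Pi_K(a)$ maximizes $a-\Pi_K(a)$.

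Signals are measurable and locally bounded, and vanish for $t<0$ unless stated otherwise. We set $J\psi(t)=\int_0^t\psi$. The positive constants $c,C$ may change from line to line and never depend on $\eta$.

### A. Sensing Margin

Let $k\ge1$, $q\in\mathbb R^n$ and $x=(q,\dot q,\dots,q^{(k-1)})$. On a fixed interval $[0,T]$, consider

$$q^{(k)}=F(x,u)+E(x)\phi,\qquad u(t)\in\mathcal U,\quad \phi(t)\in D. \tag{1}$$

The controller knows a point $x_0$ and observes a signal $y$ such that

$$\|x(0)-x_0\|\le\eta,\qquad \|y(t)-q(t)\|\le\eta. \tag{2}$$

We call the disturbance *additive* if $E\equiv I$. The perturbed control-affine system of [1] corresponds to $k=1$, $E\equiv I$ and $F=f(x)+g(x)u$. The case $k=2$ covers mechanical systems with position sensors.

**Assumption 1.** The set $\mathcal U$ is compact, and $D$ is compact and convex with $0\in D$. The map $F$ is continuous, and $E$ and all the maps $F(\cdot,u)$ are Lipschitz with constant $L$. We write $\epsilon=\max_{d\in D}\|d\|$.

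A map between signals is *nonanticipative* if arguments that agree almost everywhere on $[0,t]$ have images that do so too. A *specification* is any set $\Sigma$ of continuous state trajectories. We denote by $\Sigma^\rho$ the trajectories within uniform distance $\rho$ of some member of $\Sigma$.

A *full-information strategy* is a nonanticipative map $\phi\mapsto u$. It enforces $\Sigma$ if all resulting trajectories from $x_0$ belong to $\Sigma$. A *controller* is a nonanticipative map $y\mapsto u$. It enforces $\Sigma$ at accuracy $\eta$ if $x\in\Sigma$ whenever (1) and (2) hold with the input that it assigns to $y$. Such runs exist for every $\phi$, because fast sample-and-hold measurements satisfy (2).

The *sensing margin* $\rho^*(\eta)$ is the infimum of all $\rho$ with the following property: whenever a full-information strategy enforces a specification $\Sigma$, some controller enforces $\Sigma^\rho$ at accuracy $\eta$.

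For example, let $\rho>\rho^*(\eta)$. If a task is feasible with full information after its safe and goal sets are contracted by $\rho$, then the original task is feasible from measurements, with the same deadline.

**Problem 1.** Given $k$ and $D$, find the worst-case order of $\rho^*(\eta)$ as $\eta\to0$.

For $N\ge1$, let $\Delta_N(D)$ be the least $\delta$ such that $D\subset P+\delta B$ for the convex hull $P$ of some $N$ points of $D$. Define

$$\Gamma_D(\eta)=\min_{N\ge1}\big(N\eta+\Delta_N(D)\big).$$

### B. Tracking with a Constrained Velocity

Our controllers run a copy of (1) whose disturbance must stay in $D$. We choose this disturbance by a projection, as in the regularized extremal shift of Osipov and Kryazhimskii [14]. The next lemma shows that the sensing error then enters only through its square. The same property of projections underlies Dudley's approximation of convex bodies [15].

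**Lemma 1.** Let $K$ be compact and convex, let $R>0$, and let $a,\nu\in\mathbb R^n$. Put $p=a-\Pi_{RK}(a)$ and $\omega=\Pi_K((a+\nu)/R)$. Then

$$p\cdot(d-\omega)\le\frac{\|\nu\|^2}{4R}\qquad\text{for all }d\in K. \tag{3}$$

*Proof.* Let $v=\Pi_K(a/R)$, so that $p=a-Rv$, and let $\hat p=a+\nu-R\omega$. Over $K$, the point $v$ maximizes $p$ and $\omega$ maximizes $\hat p$. Hence

$$p\cdot(d-\omega)\le p\cdot(v-\omega)\le(p-\hat p)\cdot(v-\omega).$$

The vectors $p-\hat p$ and $R(v-\omega)$ sum to $-\nu$, so their inner product is at most $\|\nu\|^2/4$. ∎

**Lemma 2.** Let $R,\bar\nu>0$ and $\|\nu(t)\|\le\bar\nu$. Suppose that

$$\dot a=d-\omega+b,\qquad a(0)=0,\qquad d(t)\in D(t).$$

Then $\|a(t)\|\le\Theta+\int_0^t\|b\|$ on $[0,T]$ in each of the following cases.

(i) The sets $D(t)$ are compact and convex, satisfy $0\in D(t)\subset\bar\epsilon B$, and are $\lambda$-Lipschitz in $t$ for the Hausdorff distance. Moreover, $\omega=\Pi_{D(t)}((a+\nu)/R)$ and
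$$\Theta=R(\bar\epsilon+\lambda T)+\bar\nu\sqrt{T/(2R)}.$$

(ii) $D(t)\equiv D$ is a polytope, $\omega$ is as in (i), and $\Theta=C_D(R\epsilon+\bar\nu)$, where $C_D$ depends only on $D$.

(iii) $D(t)\equiv D$ is two-dimensional, $N\ge1$, $\omega=\Lambda(a+\nu)$, and $\Theta=8N\bar\nu+T\Delta_N(D)$. Here $\Lambda:\mathbb R^n\to D$ is a suitable smooth map that depends only on $D$, $N$ and $\bar\nu$.

The Appendix contains the proof. For $\lambda=0$, the best $R$ in (i) gives $\Theta=\frac32(\bar\epsilon\bar\nu^2T)^{1/3}$. Part (ii) is a version of Rote's theorem [11] that allows the drift $b$, and is related to the boundedness of error diffusion on polytopes [16].

## III. Main Results

### A. Upper Bounds

**Theorem 1.** Under Assumption 1, the following holds for $0<\eta\le1$.

(i) $\rho^*(\eta)\le C\eta^{2/(2k+1)}$. The constant depends only on $k,T,L,\epsilon$ and on bounds for $\|x_0\|$, $\|E(x_0)\|$ and $\max_{u\in\mathcal U}\|F(x_0,u)\|$.

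(ii) If the disturbance is additive and $D$ is a polytope, then $\rho^*(\eta)\le C\eta^{1/k}$.

(iii) If $k=1$, the disturbance is additive and $\dim D=2$, then $\rho^*(\eta)\le C\,\Gamma_D(\eta)$.

*Proof.* Let the strategy $\alpha$ enforce $\Sigma$, and let $R\in(0,1]$. Define

$$\nabla_R\psi(t)=\frac{\psi(t)-\psi(t-R)}{R},\qquad A\psi(t)=\frac1R\int_{t-R}^t\psi.$$

These operators commute with each other and with $J$, and $\nabla_RJ=A$.

*The controller.* It runs a model with state $z=(\zeta,\dot\zeta,\dots,\zeta^{(k-1)})$,

$$\zeta^{(k)}=F(z,u)+E(z)w,\qquad u=\alpha(w),\qquad z(t)=x_0\ \text{ for }t\le0, \tag{4}$$

and applies the same $u$ to (1). With $D(t)=E(z(t-R))D$, set

$$m=y-\zeta+J^k(E(z)w)\ \ (t\ge0),\qquad \hat r(t)=(\nabla_R^{k-1}m)(t-R),$$

$$\omega(t)=\Pi_{D(t)}\Big(\frac{\hat r(t)-J\omega(t)}{R}\Big). \tag{5}$$

Let $w(t)$ be the least-norm point of $D$ with $E(z(t-R))w(t)=\omega(t)$. This selection is measurable. For part (iii), replace (5) by $\omega=\Lambda(\hat r-J\omega)$.

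These equations can be solved in steps. Given $w$ on $[0,jR]$, we know $u$, $z$ and $m$ there, and hence $\hat r$ and $D(t)$ on $[0,(j+1)R]$. Equation (5) is then a differential equation for $J\omega$, with a right-hand side that is bounded and locally Lipschitz in the unknown. We obtain a nonanticipative map $y\mapsto u$. Since $w(t)\in D$, we have $z\in\Sigma$.

*The error.* It remains to bound $\bar e(t)=\max_{0\le s\le t}\|x(s)-z(s)\|$. By Gronwall's inequality, $x$, $z$ and their derivatives are bounded in terms of the data listed in (i). The same therefore holds for the radius and the Lipschitz constant of $D(t)$.

Let $\psi=F(x,u)-F(z,u)+E(x)\phi$ for $t\ge0$. Then

$$q-\zeta=P_0+J^k(\psi-E(z)w),$$

where $P_0$ is the Taylor polynomial of the initial error, so $\|P_0\|\le e^T\eta$. Thus $m=J^k\psi+P_0+(y-q)$ for $t\ge0$, and

$$\hat r=J\bar\psi+\nu,\qquad \bar\psi(t)=(A^{k-1}\psi)(t-R),\qquad \|\nu\|\le\bar\nu:=(1+e^T)(2/R)^{k-1}\eta.$$

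The value $\bar\psi(t)$ is a weighted mean of $\psi$ over $[t-kR,t-R]$. Let $\bar\phi(t)\in D$ be the same mean of $\phi$, and define

$$d(t)=E(z(t-R))\bar\phi(t)\in D(t),\qquad b=\bar\psi-d,\qquad a=J\bar\psi-J\omega.$$

For $s\in[t-kR,t-R]$, Assumption 1 gives

$$\|\psi(s)-E(z(t-R))\phi(s)\|\le C(\bar e(t)+R).$$

Hence $\|b(t)\|\le C(\bar e(t)+R)$. Moreover, $\dot a=d-\omega+b$ and $\hat r-J\omega=a+\nu$, so Lemma 2 applies. Finally,

$$(q-\zeta)^{(k-1)}=P_0^{(k-1)}+a+(J\psi-J\bar\psi)+J(\omega-E(z)w).$$

The first term has norm at most $\eta$. The third is $O(R)$, because $J\bar\psi(t)$ is a mean of the Lipschitz function $J\psi$ over $[t-kR,t-R]$. The fourth is $O(R)$, because $\|E(z(t-R))-E(z(t))\|\le CR$. Integrating to bound the lower derivatives, we find

$$\bar e(t)\le C(\eta+R+\Theta)+C\int_0^t\bar e.$$

Therefore $\bar e(T)\le C(\eta+R+\Theta)$.

In case (i), $\Theta\le C(R+\eta R^{1/2-k})$, and we take $R=\eta^{2/(2k+1)}$. In case (ii), $\Theta\le C(R+\eta R^{1-k})$, and we take $R=\eta^{1/k}$. In case (iii), we take $R=\eta$ and minimize over $N$. ∎

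**Remark 1.** The filter (5) does not depend on the specification, and the strategy $\alpha$ may be discontinuous. Theorem 1 is thus a separation principle. Applied to the sublevel sets of a Lipschitz cost functional, it also bounds the loss in the value of a differential game.

### B. Lower Bounds

For $D\subset\mathbb R^n$, consider the *reference system*

$$q^{(k)}=\phi-u,\qquad \mathcal U=D,\qquad x_0=0. \tag{6}$$

It describes the relative motion of two vehicles with equal capabilities. The strategy $u=\phi$ enforces $x\equiv0$.

A *tracker with error $\rho$* is a nonanticipative map $\tilde y\mapsto u$, with values in $D$, that keeps the state of (6), started at $0$, in $\rho B$ whenever $\|\tilde y-J^k\phi\|\le\eta/2$. A tracker exists for each $\rho>\rho^*(\eta)$. Indeed, take a controller that enforces $\|x\|\le\rho$ and feed it

$$y(t)=\tilde y(t)-(J^ku)(t-t_0).$$

For a small delay $t_0>0$, this defines $u$ in steps and satisfies (2).

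We play against a tracker in *stages*, following the idea of [11]. A stage has a starting time $t_1$, a duration $\tau$, and points $v,d\in D$ with $\tau^k\|d-v\|\le\eta/2$. During the stage,

$$\phi=d,\qquad \tilde y(t)=J^k\phi(t)-\frac{(t-t_1)^k}{k!}(d-v).$$

This report is admissible, and it equals the exact report for $\phi=v$. Hence *the input during the stage does not depend on $d$*. Any finite sequence of stages can be continued up to time $T$ with exact reports.

For $k=1$, stages force the following geometric inequality.

**Lemma 3.** Let $k=1$, and suppose that a tracker with error $\rho$ exists. Put $\rho'=2\rho/\eta$ and $\sigma=2\rho/T$. Then there is a compact convex set $K\subset\rho'B$ such that

$$\begin{aligned}&H_K(p_+)+H_K(p_-)-H_K(p_++p_-)\\&\quad\ge\tau\big[p_+\cdot d_++p_-\cdot d_--H_D(p_++p_-)-\sigma\|p_+\|-\sigma\|p_-\|\big]\end{aligned} \tag{7}$$

for all $p_\pm\in\mathbb R^n$, $d_\pm\in D$ and $0<\tau\le T/\eta$ with $\tau\|d_+-d_-\|\le1$.

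*Proof.* Divide lengths and times by $\eta/2$. The horizon becomes $T'=2T/\eta$, the tracking error becomes $\rho'$, and a stage requires $\tau\|d-v\|\le1$.

Let $X_t\subset\rho'B$ be the set of values of $q(t)$ produced by finite sequences of stages of total duration $t$. Put $\Psi_t(p)=\sup_{e\in X_t}p\cdot e$. After a sequence that ends at $e\in X_t$, play a stage with $v=d_+$ and $d\in\{d_+,d_-\}$. The mean input $\bar u\in D$ is the same for both choices, so both points $e+\tau(d_\pm-\bar u)$ lie in $X_{t+\tau}$. Thus, for $t+\tau\le T'$,

$$\Psi_{t+\tau}(p_+)+\Psi_{t+\tau}(p_-)\ge\Psi_t(p_++p_-)+\tau\big[p_+\cdot d_++p_-\cdot d_--H_D(p_++p_-)\big]. \tag{8}$$

Take $p_-=0$, and let $d_+=d_-$ maximize $p_+$. This shows that $\Psi_t$ is nondecreasing in $t$. In particular, $0\le\Psi_t(p)\le\rho'\|p\|$.

The mean of $\Psi_t$ over $t\in[0,T'/2]$ is sublinear, so it is the support function of a compact convex set $K\subset\rho'B$. The mean of $\Psi_{t+\tau}(p)$ exceeds $H_K(p)$ by at most $2\tau\rho'\|p\|/T'=\tau\sigma\|p\|$. Averaging (8) gives (7). ∎

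**Theorem 2.** Let $D\ne\{0\}$ be compact and convex with $0\in D$. For small $\eta$, the margin of the reference system (6) satisfies the following bounds, and so does the error of every tracker.

(i) If $H_D$ is twice continuously differentiable near some $p_0\neq0$ and $\nabla^2H_D(p_0)\ne0$, then $\rho^*(\eta)\ge c\,\eta^{2/(2k+1)}$. This applies to every ellipsoid of dimension at least two.

(ii) For every such $D$, $\rho^*(\eta)\ge\frac12\epsilon^{1-1/k}(\eta/2)^{1/k}$, with no condition on $H_D$.

(iii) If $k=1$ and $D$ is not a polytope, then $\rho^*(\eta)/\eta\to\infty$ as $\eta\to0$.

(iv) If $k=1$ and $\dim D=2$, then $\rho^*(\eta)\ge c\,\Gamma_D(\eta)/\log(1/\eta)$.

*Proof.* It suffices to bound the error $\rho$ of an arbitrary tracker.

*(i)* We reveal a random direction gradually, as in the splitting arguments of [17]. By homogeneity, assume $\|p_0\|=1$. There are a unit vector $\theta$ and constants $s_0\in(0,1]$ and $c_0,C_0>0$ such that, for $|s|\le s_0$,

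$$\theta^{\top}\nabla^2H_D(p_0+s\theta)\,\theta\ge c_0,\qquad \|\nabla^2H_D(p_0+s\theta)\|\le C_0.$$

Let $W_j$ be a simple symmetric random walk from $0$, stopped on reaching $\pm M$. Put

$$p_j=p_0+\frac{s_0W_j}{M}\theta,\qquad p_*=p_{M^2},\qquad \tau=\frac{T}{2M^2}.$$

For $j=0,\dots,M^2-1$, play a stage of duration $\tau$ with $v=\nabla H_D(p_j)$ and $d=\nabla H_D(p_{j+1})$. These are the points of $D$ that maximize $p_j$ and $p_{j+1}$. The stages are admissible if $\tau^kC_0/M\le\eta/2$, which holds for an integer $M\le C\eta^{-1/(2k+1)}$. After time $T/2$, play $\phi=\nabla H_D(p_*)$ with exact reports.

In stage $j$, the input depends only on $W_0,\dots,W_j$. Since $p_j$ is a martingale and $u(t)\in D$,

$$\mathbb E[p_*\cdot(\phi-u)]=\mathbb EH_D(p_{j+1})-\mathbb E[p_j\cdot u]\ge\mathbb EH_D(p_{j+1})-\mathbb EH_D(p_j)\ge0.$$

After $T/2$, we have $p_*\cdot(\phi-u)\ge0$. Using $q(T)=\int_0^T\frac{(T-t)^{k-1}}{(k-1)!}(\phi-u)\,dt$ and summing over the stages, we obtain

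$$\mathbb E[p_*\cdot q(T)]\ge\frac{(T/2)^{k-1}}{(k-1)!}\,\tau\,\big(\mathbb EH_D(p_*)-H_D(p_0)\big).$$

Let $\pi_0$ be the probability that the walk has stopped by step $M^2$. Then $\mathbb EW_{M^2}^2\ge\pi_0M^2$. This expectation also equals the expected number of moves, which is at least $(1-\pi_0)M^2$. Hence $\mathbb EW_{M^2}^2\ge M^2/2$, and strong convexity along $\theta$ gives

$$\mathbb EH_D(p_*)-H_D(p_0)\ge c_0s_0^2/4.$$

Since $\|p_*\|\le2$, some run has $\|q(T)\|\ge c/M^2\ge c\,\eta^{2/(2k+1)}$.

*(ii)* Choose $d_0\in D$ of norm $\epsilon$. Play one stage with $v=0$, $d\in\{0,d_0\}$ and $\tau=(\eta/(2\epsilon))^{1/k}$. The two values of $q^{(k-1)}(\tau)$ are $\epsilon\tau$ apart, so $\rho\ge\epsilon\tau/2$.

In (iii) and (iv), all signals that we use lie in the span of $D$. We may therefore assume that $D$ has nonempty interior in $\mathbb R^n$, with $n\ge2$.

*(iii)* Suppose that $\rho/\eta$ stays bounded along a sequence $\eta\to0$. The sets in Lemma 3 are then uniformly bounded, and $\sigma\to0$. A subsequence converges in the Hausdorff distance to a compact convex set $K$. This set satisfies (7) with $\sigma=0$, for all $\tau>0$ with $\tau\|d_+-d_-\|\le1$.

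Let $v\in\partial D$ have a unique outer unit normal $p$, and let $\theta\perp p$ be a unit vector. The tangent cone of $D$ at $v$ is a half-space, so there are points $d_\pm=v\pm r\theta+o(r)$ of $D$ as $r\downarrow0$. Apply (7) with $p_\pm=p\pm s\theta$ and $\tau=1/\|d_+-d_-\|$. The right-hand side is $(2sr+o(r))/(2r+o(r))$. Hence

$$H_K(p+s\theta)+H_K(p-s\theta)-2H_K(p)\ge s\qquad(s>0).$$

Let $K_p$ be the face of $K$ that maximizes $p$. The one-sided directional derivatives of $H_K$ at $p$ are given by $H_{K_p}$. Dividing by $s$ and letting $s\downarrow0$, we see that $K_p$ has width at least $1$ in every direction $\theta\perp p$.

We can therefore choose $n$ points of $K_p$ in turn, each at distance at least $1/2$ from the affine hull of the earlier ones. So $K_p$ has $(n-1)$-dimensional volume at least $2^{1-n}/(n-1)!$. Distinct faces have disjoint relative interiors, and each face of dimension $n-1$ has at most two unit normals. Since $K$ has finite surface area, only finitely many normals $p$ can occur.

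A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique [18, Theorem 18.8]. Thus $D$ is a polytope.

*(iv)* Take $K,\rho',\sigma$ from Lemma 3. By (ii), $\rho'\ge1/2$ and $\sigma\ge\eta/(2T)$. Parametrize a side of the square $[-1,1]^2$ by $p(s)=p_0+s\theta$, $|s|\le1$, with $p_0,\theta$ orthonormal. On the whole real line, set

$$\varphi(s)=H_D(p(s)),\qquad \chi(s)=H_K(p(s)).$$

Both functions are convex. The first is $\epsilon$-Lipschitz, and the measure $\chi''$ has total mass at most $2\rho'$.

Call $\varphi(s+l)+\varphi(s-l)-2\varphi(s)$ the *gap* of the interval $[s-l,s+l]$. Working from left to right, divide $[-1,1]$ into intervals of gap $5\sigma$, followed by at most one of smaller gap. An interval of gap $5\sigma$ has $l\ge5\sigma/(2\epsilon)$, so the division is finite.

Consider an interval of gap $5\sigma$. Let $d_\pm\in D$ maximize $p(s\pm l)$, and put $g=d_+-d_-$. From $\varphi(s)\ge p(s)\cdot d_\pm$ we get $l\,\theta\cdot g\ge5\sigma$. Hence

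$$\tau:=1/\|g\|\le1/(5\sigma)\le\rho'/\sigma=T/\eta.$$

Also $p(s+l)\cdot g\ge0\ge p(s-l)\cdot g$. So $g$ is orthogonal to some $p(s')$ with $|s'|\le1$, which in the plane gives $\|g\|\le\sqrt2\,\theta\cdot g$.

Now apply (7) with $p_\pm=p(s\pm2l)$. These vectors have norm at most $\sqrt5$, so

$$\chi(s+2l)+\chi(s-2l)-2\chi(s)\ge\tau\big(5\sigma+l\,\theta\cdot g-2\sqrt5\,\sigma\big)\ge l/\sqrt2.$$

The doubled interval $[s-2l,s+2l]$ therefore has $\chi''$-mass at least $1/(2\sqrt2)$.

The half-lengths $l$ fall into $O(\log(1/\eta))$ dyadic classes. The intervals have disjoint interiors, so each point lies in at most six doubled intervals of a given class. The number of intervals is thus at most $C\rho'\log(1/\eta)$.

For every interval, choose $v\in D$ that maximizes $p$ at its midpoint. The function $\varphi(\cdot)-p(\cdot)\cdot v$ is convex and nonnegative, and its values at the endpoints sum to the gap. It is therefore at most $5\sigma$ on the interval.

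Let $P$ be the convex hull of the points chosen for all four sides. Then $H_D(p)\le H_P(p)+5\sigma\|p\|$ for all $p$. Hence $\Delta_N(D)\le5\sigma$ for some $N\le C\rho'\log(1/\eta)$, and $\Gamma_D(\eta)\le C\rho\log(1/\eta)$. ∎

**Corollary 1.** Let $k=1$, and consider the systems with additive disturbance in $D$ that satisfy Assumption 1.

(i) All of them have $\rho^*(\eta)=O(\eta)$ if and only if $D$ is a polytope.

(ii) For each $\beta\in[2/3,1]$ there is a planar set $D$ such that all of them have $\rho^*(\eta)=O(\eta^\beta)$, and no larger exponent is valid for all of them.

*Proof.* Theorems 1 and 2 give (i), and they give the endpoints in (ii) with a disc and a polygon. For the other exponents, fix $\gamma>0$ and put $t_j=j^{-\gamma}$. Let $D$ be the convex hull of the origin and the points $(t_j,t_j^2)$.

Keep the origin, the first $N$ points, and $O(N)$ further points whose abscissas divide $[0,t_N]$ into gaps of length $O(N^{-\gamma-1})$. An omitted point lies within one quarter of the squared gap from a chord. Hence $\Delta_N(D)\le CN^{-2\gamma-2}$.

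Conversely, $(2t_j,-1)\cdot(t,t^2)=t_j^2-(t-t_j)^2$. For $j\le N+1$ and small $c$, a point of $D$ that maximizes $(2t_j,-1)$ up to $cN^{-2\gamma-2}$ must put more than half of its convex weight on $(t_j,t_j^2)$. No $N$ points can do this for $N+1$ indices, so $\Delta_N(D)\ge cN^{-2\gamma-2}$.

Thus $\Gamma_D(\eta)$ has order $\eta^{(2\gamma+2)/(2\gamma+3)}$. Theorems 1(iii) and 2(iv) complete the proof. ∎

## IV. Case Study: Overtake Problem

### A. Problem Formulation

In the overtake problem of [1], collect the states of the three cars in $x$, and include the inputs of the Lead and Oncoming cars in $\phi$. The model becomes

$$\dot x=f(x)+g(x)u+\phi,\qquad \phi\in D,\qquad \|y-x\|\le\eta, \tag{9}$$

with $\mathcal U=\{u\mid A_uu\le b_u\}$. It satisfies Assumption 1 after a modification outside a bounded range of speeds. The result below holds for any system (9) that satisfies that assumption.

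We require $x(t)$ to lie in a safe set $S_s$ for all $t\ge0$, and in a goal set $S_G$ for all $t\ge T$. As the horizon is now infinite, we allow a second margin $\sigma>0$ and put $D_\sigma=D+\sigma B$.

Let $V,h_1,\dots,h_r$ be continuously differentiable, and let $S=\{z\mid h_i(z)\ge0,\ i=1,\dots,r\}$. Write $V^\pm=\max\{0,\pm V\}$, and fix $\mu>1$. Consider the following robust variant of the QP in [1], evaluated at a point $z$:

$$\begin{aligned}\min_{u,\delta}\quad&\|u\|^2+\|\delta\|^2\\ \text{s.t.}\quad&A_uu\le b_u,\\ &\nabla V\cdot(f+gu)+H_{D_\sigma}(\nabla V)\le\delta_0V^--\frac{\pi\mu}{2T}\big((V^+)^{1+1/\mu}+(V^+)^{1-1/\mu}\big),\\ &\nabla h_i\cdot(f+gu)-H_{D_\sigma}(-\nabla h_i)\ge-\delta_ih_i,\qquad i=1,\dots,r.\end{aligned} \tag{10}$$

**Assumption 2.** The set $S$ is compact, and (10) has a continuous solution $(u^*,\delta^*)$ on a neighborhood of $S$.

This assumption concerns only a design for exact measurements.

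### B. Filtered QP

Define

$$\rho=2\eta\sqrt{1+\epsilon/\sigma},\qquad R=\frac{\eta}{\sqrt{\sigma(\epsilon+\sigma)}},$$

and apply $u=u^*(z)$, where

$$\dot z=f(z)+g(z)u+\Pi_{D_\sigma}\Big(\frac{y-z}{R}\Big),\qquad z(0)=y(0). \tag{11}$$

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that

$$\sigma\ge2L\rho,\qquad S+\rho B\subset S_s,\qquad (S\cap\{V\le0\})+\rho B\subset S_G.$$

If $y(0)\in S$, then every maximal solution of (9) and (11) is defined for all $t\ge0$, and the QP remains feasible along it. Moreover, $x(t)\in S_s$ for $t\ge0$ and $x(t)\in S_G$ for $t\ge T$.

*Proof.* The last term of (11) lies in $D_\sigma$. Along $z$ we therefore have $\dot h_i\ge-\delta_i^*h_i$, so $h_i\exp(\int\delta_i^*)$ is nondecreasing and $z$ stays in $S$. Compactness of $S$ and Assumption 1 exclude finite escape.

While $V(z)>0$, the Lyapunov constraint gives

$$\frac{d}{dt}\arctan V^{1/\mu}\le-\frac{\pi}{2T}.$$

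Hence $V(z(t))\le0$ for all $t\ge T$.

It remains to show that $e=x-z$ satisfies $\|e\|\le\rho$. Let $p=e-\Pi_{RD_\sigma}(e)$ and $s=\|p\|$. Since $R(\epsilon+\sigma)=\rho/2$, we have $\|e\|\le s+\rho/2$. Where $s>0$, Lemma 1 with $K=D_\sigma$ and $d=\phi+\sigma p/s$ gives

$$\dot s\le\frac{\eta^2}{4Rs}-\sigma+L\Big(s+\frac\rho2\Big).$$

At $s=\rho/2$, the right-hand side equals $-3\sigma/4+L\rho<0$. It is thus negative near that level. Since $s(0)\le\eta\le\rho/2$, we have $s\le\rho/2$ at all times. ∎

The Ego car may therefore start the maneuver as soon as its measurement lies in $S$. For $L,\epsilon>0$ and small $\eta$, the choice $\sigma=(32L^2\epsilon\eta^2)^{1/3}$ satisfies $\sigma\ge2L\rho$, and both margins are $O(\eta^{2/3})$. For Euclidean bounds, the relation between the two margins is optimal up to a constant.

**Proposition 1.** Let $D=\epsilon B\subset\mathbb R^n$ with $n\ge2$, and let $\sigma/\epsilon$ be small. Consider $\dot x=\phi-u$ with $\mathcal U\subset D_\sigma$ and $x_0=0$. If a controller keeps $\|x\|\le\rho$ for all time at accuracy $\eta$, then $\rho\ge c\,\eta\sqrt{\epsilon/\sigma}$, where $c$ depends only on $n$.

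*Proof.* Convert the controller as in Section III-B, and project its output onto $D$. On any horizon $T$, this gives a tracker with error $\rho+\sigma T$. Rescale to $\epsilon=T=1$ and apply Theorem 2(i). When $\eta/(\epsilon T)$ is small, we get

$$\rho+\sigma T\ge c_1(\epsilon\eta^2T)^{1/3}. \tag{12}$$

Take $T=(c_1/2)^{3/2}\eta\,\epsilon^{1/2}\sigma^{-3/2}$. Then $\eta/(\epsilon T)$ is small and the right-hand side equals $2\sigma T$, so $\rho\ge\sigma T$. ∎

**Remark 2.** With $\mathcal U=D_\sigma$ and full information, this system cancels every disturbance in $D_\sigma$ exactly. Yet for fixed $\epsilon$ and $T$, (12) rules out $\sigma=O(\eta)$ together with $\rho=O(\eta)$. Enlarging a Euclidean disturbance bound and contracting the sets, both in proportion to the sensing error, is therefore not a valid general design rule.

## V. Discussion

The reference system has $\mathcal U=D$, while the inputs in [1] lie in a box. For general specifications, box constraints do not improve the exponent $2/3$.

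**Proposition 2.** Let $D$ be as in Theorem 2(i). The system $\dot x_1=\phi\in D$, $\dot x_2=u\in[-1,1]$, with $k=1$ and $x_0=0$, has $\rho^*(\eta)\ge c\,\eta^{2/3}/\log(1/\eta)$ for small $\eta$.

*Proof.* Let $\rho\in[\eta,1/2]$ exceed $\rho^*(\eta)$. Index a $\rho$-net of $D$ by words of $\ell=O(\log(1/\rho))$ bits, and divide time into windows of length $3\rho\ell$.

Consider the strategy that transmits, in each window after the first, a net point nearest to the mean of $\phi$ over the preceding window. It sends each bit as $u=\pm1$ for a time $3\rho$. Let $\Sigma$ be the set of its trajectories. On a trajectory within $\rho$ of a member of $\Sigma$, the signs of the increments of $x_2$ give the same bits.

Take a controller that enforces $\Sigma^\rho$, and feed it $y(t)=(\tilde y(t),Ju(t-\eta/2))$. Decode each transmitted word, and output its net point during the next window. Output $0$ when no point is available. This is a tracker for (6) with error at most $C\rho\ell$, since it lags by two windows and the net contributes at most $\rho T$.

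Theorem 2(i) now gives $\rho\log(1/\eta)\ge c\,\eta^{2/3}$. For small $\eta$ this excludes $\rho=\eta$, and the claim follows. ∎

The improvement over $\eta^{1/2}$ does require that the disturbance not multiply the input. The next proof is the usual lower-bound argument of online prediction [19].

**Proposition 3.** The system $\dot x_1=u\phi$, $\dot x_2=\phi$, with $|u|,|\phi|\le1$, $k=1$ and $x_0=0$, has $\rho^*(\eta)\ge c\,\eta^{1/2}$ for small $\eta$.

*Proof.* The strategy $u=\operatorname{sign}x_2$ enforces $x_1=|x_2|$. Divide $[0,T]$ into $M=\lceil2T/\eta\rceil$ equal intervals. On each, let $\phi$ be an independent random sign, and hold $y$ at the state at the start of the interval. Then (2) holds.

Every controller has $\mathbb Ex_1(T)=0$, while $\mathbb E|x_2(T)|\ge cT/\sqrt M$. A trajectory within $\rho$ of the specification satisfies $|x_2|-x_1\le2\rho$, which gives the bound. ∎

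All lower bounds above concern worst cases. A particular system or specification may need a smaller margin.

## VI. Conclusion

For Lipschitz systems of the form (1) on a finite horizon, a sensing error $\eta$ costs at most $O(\eta^{2/(2k+1)})$, and Euclidean disturbance bounds attain this order. For state measurements and additive disturbances, the worst-case cost is linear exactly for polytopes, and for planar sets it is governed by polygonal approximation. A projected filter realizes the $\eta^{2/3}$ order in front of a fixed-time QP.

Two questions remain open. The planar bounds differ by a logarithm, and we have no corresponding formula for general convex sets of dimension three or more.

## References

[1] M. Black, K. Garg, and D. Panagou, "A quadratic program based control synthesis under spatiotemporal constraints and non-vanishing disturbances," arXiv:2004.01169, 2020.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, 2017.

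[3] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Automatic Control*, vol. 57, no. 8, 2012.

[4] S. Dean, A. J. Taylor, R. K. Cosner, B. Recht, and A. D. Ames, "Guaranteeing safety of learned perception modules via measurement-robust control barrier functions," arXiv:2010.16001, 2020.

[5] D. R. Agrawal and D. Panagou, "Safe and robust observer-controller synthesis using control barrier functions," arXiv:2211.14364, 2022.

[6] R. Nanayakkara, A. D. Ames, and P. Tabuada, "Safety under state uncertainty: Robustifying control barrier functions," arXiv:2508.17226, 2025.

[7] D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, "Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error," arXiv:2604.19893, 2026.

[8] D. Q. Mayne, S. V. Raković, R. Findeisen, and F. Allgöwer, "Robust output feedback model predictive control of constrained linear systems," *Automatica*, vol. 42, no. 7, 2006.

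[9] N. Jahanshahi and M. Chen, "Control barrier–value functions under partial observability: Safety guarantees via conformal prediction," arXiv:2608.13819, 2026.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[11] G. Rote, "Pursuit-evasion with imprecise target location," in *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[12] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573, 2013.

[13] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.

[14] Yu. S. Osipov and A. V. Kryazhimskii, *Inverse Problems for Ordinary Differential Equations: Dynamical Solutions*. Gordon and Breach, 1995.

[15] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, vol. 10, 1974.

[16] R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser, "Convex dynamics and applications," *Ergodic Theory and Dynamical Systems*, vol. 25, 2005.

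[17] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## Appendix: Proof of Lemma 2

*(i)* The function $s(t)=\operatorname{dist}(a(t),RD(t))$ is absolutely continuous, and $s(0)=0$. For $t'\ge t$,

$$s(t')\le\operatorname{dist}(a(t'),RD(t))+R\lambda(t'-t).$$

Put $p=a-\Pi_{RD(t)}(a)$. At almost every time with $s>0$, Lemma 1 gives

$$\dot s\le\frac{p\cdot\dot a}{s}+R\lambda\le\frac{\bar\nu^2}{4Rs}+\|b\|+R\lambda.$$

The function $s_1(t)=\bar\nu\sqrt{t/(2R)}$ satisfies $\dot s_1=\bar\nu^2/(4Rs_1)$. Let $s_2=s_1+R\lambda t+\int_0^t\|b\|$. Wherever $s>s_2$, we have $\dot s\le\dot s_2$. Hence $s\le s_2$ throughout, and the claim follows from $\|a\|\le s+R\bar\epsilon$.

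*(ii)* Assume that $D$ is not a point, since that case is trivial. Let $\mathcal G$ be the set of unit vectors along differences of distinct vertices of $D$. Let $\mathcal Y$ consist of $\mathbb R^n$ and all intersections of hyperplanes $g^\perp$, $g\in\mathcal G$. Let $\kappa>0$ be the least nonzero value of $\|\Pi_Yg\|$ over $Y\in\mathcal Y$ and $g\in\mathcal G$, where $\Pi_Y$ is the orthogonal projection. Define

$$\beta_0=0,\qquad \beta_{j+1}=\beta_j+\frac{(\sqrt{\beta_j}+2)^2}{\kappa^2},\qquad r=R\epsilon+\bar\nu,$$

$$\Phi(a)^2=\max_{Y\in\mathcal Y}\big(\|\Pi_Ya\|^2+r^2\beta_{\operatorname{codim}Y}\big).$$

Then $\Phi>0$, $\Phi(a)\ge\|a\|$ and $\Phi(0)\le r\sqrt{\beta_n}$.

Let $Y$ attain the maximum at $a$, and put $j=\operatorname{codim}Y$ and $p=\Pi_Ya$. Comparison with $\mathbb R^n$ gives $\|a-p\|\le r\sqrt{\beta_j}$. Thus $\hat p=a+\nu-R\omega$ satisfies

$$\|\hat p-p\|\le r(\sqrt{\beta_j}+1).$$

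Suppose that $g\in\mathcal G$ and $g\cdot p>0$. Then $Y\cap g^\perp$ has codimension $j+1$, and comparison with this subspace gives

$$\frac{(g\cdot p)^2}{\|\Pi_Yg\|^2}\ge r^2(\beta_{j+1}-\beta_j).$$

Hence $g\cdot p\ge r(\sqrt{\beta_j}+2)$, and so $g\cdot\hat p>0$.

Every vertex that maximizes $\hat p$ therefore maximizes $p$. The point $\omega$ maximizes $\hat p$, so it is a convex combination of such vertices, and $p\cdot(d-\omega)\le0$. Almost everywhere,

$$\frac{d}{dt}\Phi(a)^2=2p\cdot\dot a\le2\Phi(a)\|b\|.$$

This proves the claim with $C_D=\sqrt{\beta_n}$.

*(iii)* Let $P$ attain $\Delta_N(D)$. Let $g_i$ be unit vectors along its edges, of which there are at most $N$. If $P$ is a segment, it counts as its own edge. Let $B_2$ be the unit disc in the plane of $D$, and put

$$\ell=5\bar\nu,\qquad Z=\ell B_2+\sum_i\big[-\tfrac\ell2g_i,\tfrac\ell2g_i\big]\subset8N\bar\nu B.$$

Let $z,z'\in Z$ maximize unit vectors $p,p'$ of that plane, and suppose that $\|z-z'\|<\ell$. We claim that no $g_i$ satisfies $g_i\cdot p>0>g_i\cdot p'$.

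Decomposing both points gives $z-z'=\ell(p-p')+\sum_it_ig_i$. Every summand lies in the planar cone $\{v\mid p\cdot v\ge0\ge p'\cdot v\}$. Taking the inner product with $p-p'$ shows that $\|p-p'\|<1$. If the claim failed for $g_i$, then $t_i=\ell$ and $p\ne p'$. The opening angle of the cone would then equal the acute angle between $p$ and $p'$. All summands would have nonnegative inner products with each other, so $\|z-z'\|\ge\ell$, a contradiction.

Write $p(a)=a-\Pi_Z(a)$, and fix $\hat a\in\mathbb R^n$. The projections onto $Z$ of the points $a\in\hat a+2\bar\nu B$ are less than $\ell$ apart. By the claim, no function $g_i\cdot p(a)$ takes both strict signs on this ball.

For each $i$ for which this function is not identically zero, select one $p(a)$ at which it is nonzero. Let $\bar p$ be the sum of the selected vectors. Then $\pm g_i\cdot p(a)>0$ implies $\pm g_i\cdot\bar p>0$. A vertex of $P$ that does not maximize a linear function has an edge along which that function increases. Hence a vertex $v(\hat a)$ that maximizes $\bar p$ over $P$ also maximizes $p(a)$, for all $a\in\hat a+2\bar\nu B$.

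Take a smooth, locally finite partition of unity $\{\chi_j\}$, with $\chi_j$ supported in a ball $\hat a_j+\bar\nu B$. Set $\Lambda=\sum_j\chi_j\,v(\hat a_j)$. For $\|\nu\|\le\bar\nu$, the point $\omega=\Lambda(a+\nu)$ maximizes $p(a)$ over $P$. Therefore

$$p(a)\cdot(d-\omega)\le\Delta_N(D)\|p(a)\|\qquad(d\in D).$$

So $\operatorname{dist}(a,Z)$ starts at zero and grows at rate at most $\Delta_N(D)+\|b\|$, which completes the proof. ∎
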